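\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\cS{\mathcal{S}}
\newcommand\cP{\mathcal{P}}
\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\cR{\mathcal{R}}
\newcommand\fm{\mathfrak{m}}
\newcommand\fa{\mathfrak{a}}
\newcommand\Ran{\mathbb{R}_{\mathrm{an}}}

\title[Hilbert's seventeenth problem for definable smooth functions]{An O-minimal Structure in which Hilbert's Seventeenth Problem Fails for Smooth Functions}
\author{Claude}
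\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P15, 03C64, 11E25, 26E10}
\keywords{Positivstellensatz, Hilbert's seventeenth problem, o-minimality, quasianalytic functions, Pythagoras number, hyperbolic polynomials}

\begin{document}

\begin{abstract}
In an o-minimal expansion of the real field, every nonnegative definable $C^r$-function has a certificate of nonnegativity made of definable $C^r$-functions, provided that $r$ is finite or that the exponential is definable. We show that this proviso cannot be dropped. There is a reduct of $\Ran$ with a nonnegative definable analytic function of three variables that is not a sum of squares of quotients of definable $C^\infty$-functions, even as a germ. For the definable smooth germs in three variables of this structure, the field of fractions has infinite Pythagoras number, no finite list of additional inequalities restores Artin's theorem, and the real Nullstellensatz fails. When the exponential is adjoined, our function acquires smooth certificates, but their denominators are necessarily flat at the origin. The example is given by a power series with random coefficients. For germs, three variables are needed: in every polynomially bounded o-minimal expansion of the real field, a nonnegative definable smooth germ in two variables is a sum of two squares.
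\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An identity
\begin{equation}\label{eq:cert}
p^2g=t_1^2+\cdots+t_m^2,
\end{equation}
in which $p$ does not vanish too often, certifies that $g$ is nonnegative. By Artin's theorem, every nonnegative polynomial has such a certificate. Many objectives in optimization, including the loss functions of neural networks, are not polynomial but are definable in an o-minimal structure. One would like their certificates to be definable in the same structure, and as regular as the data.

For $C^r$-functions with $r$ finite, this was achieved by Acquistapace, Andradas and Broglia \cite{AAB}. Fischer \cite{Fischer} gave an explicit construction, which also covers $r=\infty$ when the exponential is definable. Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} have recently axiomatized that construction and shown that its auxiliary functions can be varied widely. Two restrictions remain.
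\begin{enumerate}
\item[(i)] For $r=\infty$ the exponential is assumed to be definable \cite[\S5.4]{KGMM}. Among o-minimal expansions of the real field, this excludes exactly the polynomially bounded ones \cite{Miller94}.
\item[(ii)] The certificates use a gate, that is, a function vanishing precisely on $(-\infty,0]$. In the smooth case the resulting denominator $p$ is flat at the zeros of $g$.
\end{enumerate}
A polynomially bounded structure has no smooth gate. Fischer's certificate, which has a single square on the right of \eqref{eq:cert}, is then unavailable even for $x_1^2+x_2^2$. The question is whether sums of squares suffice, as they do for Nash functions and for analytic germs. This is Hilbert's seventeenth problem for definable smooth functions.

\subsection{Contributions and organization}
We answer the question in the negative. In Section~\ref{sec:setting} we take a random analytic function $F$ in the ideal $(f_1,f_2)$ of the curve $(t^4,t^6,t^7)$, small enough that $g=f_1^2+f_2^2-F^2$ is nonnegative on a cube. Section~\ref{sec:main} states the results. Almost surely, every smooth certificate for $g$ that is definable from $F$ and the exponential has a denominator that is flat at the origin (Theorem~\ref{thm:main}). Without the exponential there is therefore no smooth certificate at all. The same method shows that the number of squares is unbounded, that finitely many further inequalities do not help, and that the real Nullstellensatz fails. For germs in polynomially bounded structures, neither the number of variables nor the dimension of the zero set of $g$ can be lowered (Theorem~\ref{thm:positive}). The negative results are proved in Section~\ref{sec:proofs}, and the positive ones in Section~\ref{sec:positive}.

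\section{Background}\label{sec:background}

The \emph{preordering} generated by elements $h_1,\ldots,h_k$ of a ring consists of the sums of products of squares and of the $h_i$. The \emph{Pythagoras number} of a field is the least $m\leq\infty$ such that every sum of squares is a sum of $m$ squares. The \emph{real Nullstellensatz} asserts that if $F$ vanishes on the zero set of a finitely generated ideal, then the ideal contains an even power of $F$ plus a sum of squares.

Artin's theorem and the real Nullstellensatz hold for Nash functions \cite[Chapter~8]{BCR} and for analytic germs \cite{Risler}. The Pythagoras number is finite for real rational function fields \cite{Pfister} and for fields of real power series; see \cite{Benoist}. Fujita and Shiota \cite{FS} studied Hilbert's problem and the Nullstellensatz for definable analytic functions. For \emph{strictly} positive functions no gate is needed: Fischer \cite{FischerStrict} proved a strict Positivstellensatz for definable analytic functions, under a growth condition on the structure. On the negative side, Belotto da Silva and Kiro \cite{BK} have shown that quasianalytic Denjoy--Carleman local rings need not be Noetherian. Their examples rest on a failure of division by one function, which cannot occur for definable germs in a polynomially bounded structure \cite{BBB}. We know of no earlier counterexample to Hilbert's problem for definable smooth or analytic functions.

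Our proof borrows several ideas. Structures generated by a generic function were studied by Le Gal \cite{LeGal}. Derivations were used to analyse definability by Wilkie \cite{Wilkie}; see also \cite{FK}. The special role of hyperbolic polynomials in quasianalytic division appears in \cite{CC}, and their splitting by blowing up in \cite{AKLM,KP}.

\section{The setting}\label{sec:setting}

\subsection{Structures and germs}
We use \cite{vdD} for the basic facts on o-minimality. \emph{Definable} allows real parameters, \emph{$0$-definable} does not, and \emph{smooth} means $C^\infty$. A point is \emph{generic} for an o-minimal structure if it is interior to every $0$-definable set that contains it. Equivalently, its coordinates are independent for definable closure. We write $\cC_n(\cS)$ for the ring of germs at $0\in\R^n$ of smooth functions definable in $\cS$, and $\hat a$ for the Taylor series of a germ $a$. The germ is \emph{flat} if $\hat a=0$.

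A \emph{restricted analytic function} is a function analytic near a cube $[-1,1]^n$, restricted to the cube and extended by zero. Fix any countable family $\cH$ of such functions that is closed under partial differentiation and contains the restricted exponential. For $F$ analytic near $[-1,1]^3$, let $\cP_F$ be the expansion of the ordered real field by $\cH$ and the restrictions of all the derivatives $\partial^\nu F$. Put
\[
\cS_F:=(\cP_F,\exp).
\]
We use the following published results.
\begin{enumerate}
\item[(F1)] $\cS_F$ is o-minimal \cite{vdDM}, and $\cP_F$ is polynomially bounded \cite{vdD86}.
\item[(F2)] In $\cS_F$ every formula is equivalent to an existential formula. For $\cP_F$ this is Gabrielov's theorem \cite{Gabrielov}. It passes to $\cS_F$ by \cite[Theorem~B]{vdDS}, as $\cP_F$ is polynomially bounded and contains the restricted exponential.
\item[(F3)] In a polynomially bounded o-minimal expansion $\cP$ of the real field, a definable smooth function on a connected open set vanishes identically if it is flat at one point \cite{Miller95}.
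\item[(F4)] For such $\cP$ and $a,b\in\cC_n(\cP)$, if $\hat b$ divides $\hat a$, then $b$ divides $a$. This is \cite[Theorem~1.1]{BBB} for the equation $b(x)y=a(x)$.
\end{enumerate}

\subsection{The curve and the function}
Put
\[
f_1:=x_2^2-x_1^3,\qquad f_2:=x_3^2-x_1^2x_2,\qquad E:=4x_1\partial_1+6x_2\partial_2+7x_3\partial_3 .
\]
The common real zeros of $f_1$ and $f_2$ form the curve $(t^4,t^6,t^7)$. Let $I$ be the ideal that they generate in the real polynomial ring. Division by $f_2$ shows that $I$ has a vector space basis consisting of the products $x^\nu f_2$, and of the products $x^\nu f_1$ with $\nu_3\leq1$. Enumerate this basis as $G_1,G_2,\ldots$, and put
\[
F:=\sum_{n\geq1}\theta_nG_n,\qquad |\theta_n|\leq2^{-n-\deg G_n}.
\]
Then $F=f_1H_1+f_2H_2$, where $H_1,H_2$ are analytic near $[-1,1]^3$ and $|H_1|+|H_2|<1$ on that cube. The functions $F_j:=E^jF$ are also analytic combinations of $f_1$ and $f_2$. We may therefore choose integers $C_j$, with $C_0=1$, such that
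\[
g_j:=C_j(f_1^2+f_2^2)-F_j^2\ \geq\ 0\quad\text{on }[-1,1]^3 .
\]
We write $g:=g_0$.

\begin{definition}
Put $F^{>N}:=\sum_{n>N}\theta_nG_n$. The sequence $\theta$ is \emph{generic} if, for every $N$, the point $(\theta_1,\ldots,\theta_N)$ is generic for $\cS_{F^{>N}}$.
\end{definition}

If the $\theta_n$ are independent and uniformly distributed in their intervals, then $\theta$ is almost surely generic (Lemma~\ref{lem:generic}).

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\theta$ be generic. The following hold in the ring $\cC_3(\cS_F)$.
\begin{enumerate}
\item If $p^2g$ is a sum of squares, then $p$ is flat.
\item For any nonnegative germs $h_1,\ldots,h_k$ there is $j$ with the following property: if $p^2g_j$ lies in the preordering generated by $h_1,\ldots,h_k$, then $p$ is flat.
\item If $m\geq2$ and $p^2(F_0^2+\cdots+F_{m-1}^2)$ is a sum of $m-1$ squares, then $p$ is flat.
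\item No element $F^{2m}+\sum_it_i^2$ lies in the ideal $(f_1,f_2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\theta$ be generic, and consider the polynomially bounded structure $\cP_F$.
\begin{enumerate}
\item Let $M\subseteq\R^N$ be a connected definable smooth submanifold of dimension at least $3$. Some nonnegative definable smooth function on $M$ is not a sum of squares in the field of fractions of the ring of definable smooth functions on $M$. This field has infinite Pythagoras number.
\item The real Nullstellensatz fails in $\cC_3(\cP_F)$. In the field of fractions of this ring, no preordering generated by finitely many nonnegative germs contains all the nonnegative germs.
\end{enumerate}
Assertion \textup{(1)} also holds for analytic manifolds and analytic functions definable in $\cS_F$.
\end{corollary}

\begin{theorem}\label{thm:positive}
Let $\cP$ be any polynomially bounded o-minimal expansion of the real field.
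\begin{enumerate}
\item Every nonnegative germ in $\cC_2(\cP)$ is a sum of two squares in $\cC_2(\cP)$.
\item For every $n$, a nonnegative germ in $\cC_n(\cP)$ with an isolated zero at the origin is a sum of squares in the field of fractions.
\end{enumerate}
\end{theorem}

\begin{remark}[Universal certificates]
The function $g$ is a positive definite quadratic form in $f_1,f_2$, and hence a sum of two squares of analytic functions. The obstruction is that no such functions can be defined from $F$. The universal terms of \cite[Theorem~4.2]{KGMM}, with the gate $\exp(-1/t)$, do give a smooth certificate in $\cS_F$. By Theorem~\ref{thm:main}, the flatness of its denominator is unavoidable. It cannot be removed by any countable list of restricted analytic auxiliary functions fixed in advance. This remains so if the construction may differentiate the data, solve equations, take suprema, and use constants that depend on the data.
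\end{remark}

\subsection{The idea of the proofs}
Suppose that $F$ could be replaced by $F+c$ in a certificate for $g$, for a small constant $c$. We would obtain a certificate for a function that is negative on the curve. We carry out this replacement infinitesimally.

Genericity allows us to differentiate the Taylor series of any definable smooth germ with respect to $F$, in any direction $G\in I$. By model completeness, the derivative at $x$ involves only the jets of $G$ at finitely many points $\varphi(x)$. These points are real, so their coordinates are roots of hyperbolic polynomials. Near the curve, such a point is either very close to $x$ or well separated from it; this is where the exponents $4,6,7$ are used. We keep only the close points. They lie on the curve only for $x$ in a set of codimension two, so the constraint $G\in I$ can be dropped without creating poles. Taking $G=1$ gives a derivation that fixes the coordinates and sends $F$ to $1$. Its exponential replaces $F$ by $F+c$.

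\section{Proofs of the negative results}\label{sec:proofs}

\subsection{Varying the coefficients}

\begin{lemma}\label{lem:generic}
Almost every $\theta$ is generic.
\end{lemma}

\begin{proof}
Fix $N$. For each formula $\psi(w)$, the set of pairs $(\theta,w)$ such that $\psi(w)$ holds in $\cS_{F^{>N}}$ is Borel. This is clear if $\psi$ has no quantifiers. It is preserved by an existential quantifier, since definable subsets of $\R$ are $\sigma$-compact by (F1), and a Borel set with $\sigma$-compact sections has a Borel projection \cite[Theorem~18.18]{Kechris}. For fixed $(\theta_n)_{n>N}$, the points of $\R^N$ that are not generic form a countable union of definable sets with empty interior, and hence a null set. Now apply Fubini's theorem.
\end{proof}

\emph{For the rest of this section $\theta$ is generic, and definability refers to $\cS_F$ unless another structure is named.} Choose a basis $B$ of $\R$ for the definable closure of $\cS_F$.

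The $G_n$ are homogeneous for the weights $(4,6,7)$, and only finitely many have a given weight. Each $\theta_n$ is therefore a rational combination of Taylor coefficients of $F$. It follows that a set is $0$-definable in $\cS_F$ if and only if it is definable in $\cS_{F^{>N}}$ over $\theta_1,\ldots,\theta_N$. Consequently every real number can be written as
\[
r=h(w_0),\qquad w_0=(\theta_1,\ldots,\theta_N,b),
\]
where $h$ is $0$-definable in $\cS_{F^{>N}}$, the tuple $b$ consists of distinct elements of $B$, and $w_0$ is generic for $\cS_{F^{>N}}$. The function $h$ is $C^1$ near $w_0$, and its germ there is determined by $r$. For $n\leq N$ put $D_nr:=\partial_nh(w_0)$. Enlarging $b$ does not change this value. Nor does enlarging $N$, since $h$ is definable in $\cS_{F^{>N+1}}$ over $\theta_{N+1}$.

Thus $D_n$ is a derivation of $\R$. It vanishes on $B$, sends $\theta_n$ to $1$ and the other $\theta_m$ to $0$, and obeys the chain rule for $C^1$-functions that are $0$-definable in $\cS_{F^{>n}}$. For $G=\sum\lambda_nG_n\in I$ put $D_G:=\sum\lambda_nD_n$. Then
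\begin{equation}\label{eq:chain}
D_G\bigl(k(r)\bigr)=\nabla k(r)\cdot D_Gr,\qquad
D_G\bigl(\partial^\nu F(r)\bigr)=\nabla\partial^\nu F(r)\cdot D_Gr+\partial^\nu G(r),
\end{equation}
where $k=\exp$ or $k\in\cH$, and the arguments of restricted functions lie in the cube. On the boundary of the cube, apply the chain rule within a face and use $D_G(\pm1)=0$.

We let $D_G$ act on $\R[[x]]=\R[[x_1,x_2,x_3]]$ coefficientwise. Then
\begin{equation}\label{eq:DF}
D_Gx_i=0,\qquad D_G\hat F_j=E^jG .
\end{equation}

A \emph{rational arc} is a map $\eta(t)=(q_1t^{e_1},q_2t^{e_2},q_3t^{e_3})$ with $q\in\Q^3$ and positive integers $e_i$. A definable function $a:\R^3\to\R$ \emph{represents} $\alpha\in\R[[x]]$ if, for every rational arc $\eta$, the series $\alpha\circ\eta$ is the asymptotic expansion of $a(\eta(t))$ as $t\downarrow0$. The represented series form a ring $A_0$, which contains the Taylor series of all elements of $\cC_3(\cS_F)$. A function that vanishes on $\Q^3$ can only represent $0$.

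\begin{lemma}\label{lem:closed}
If $a$ represents $\alpha$ and $G\in I$, then $D_G\alpha$ is represented by a definable function $a_G$ such that $a_G(x)=D_G(a(x))$ for all $x\in\Q^3$.
\end{lemma}

\begin{proof}
By linearity we may take $G=G_n$. Write $a(x)=h(x,w_0)$ with $w_0$ as above, $N=n$, and $h$ $0$-definable in $\cS_{F^{>n}}$. Let $\partial$ denote differentiation in the $n$-th coordinate of $w$. Put $a_G(x):=\partial h(x,w_0)$ where this exists, and $a_G(x):=0$ elsewhere. At rational $x$ the derivative exists and equals $D_n(a(x))$.

Fix a rational arc $\eta$ and an integer $M$. The coefficients of $\alpha\circ\eta$ are successive limits, so they have the form $\beta_k(w_0)$ with $\beta_k$ $0$-definable in $\cS_{F^{>n}}$. Put
\[
\rho(t,w):=t^{-M}\Bigl(h(\eta(t),w)-\sum_{k\leq M}\beta_k(w)t^k\Bigr).
\]
We have $\rho(t,w)\to0$ as $t\downarrow0$ for $w=w_0$, and hence, by genericity, for all $w$ near $w_0$. The derivative $\partial\rho(t,w_0)$ exists for rational $t>0$, and hence for all small $t>0$.

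Suppose that this derivative does not tend to $0$. By o-minimality there are rational $\varepsilon,\tau>0$ such that, say, $\partial\rho(t,w_0)>\varepsilon$ for all $t\in(0,\tau)$. By genericity the same holds for all $w$ near $w_0$. The mean value theorem then contradicts $\rho(t,w)\to0$. Thus $\partial\rho(t,w_0)\to0$, that is,
\[
a_G(\eta(t))=\sum_{k\leq M}D_n(\beta_k(w_0))\,t^k+o(t^M).
\]
Finally, $D_n(\alpha\circ\eta)=(D_n\alpha)\circ\eta$, because $\eta$ has rational coefficients.
\end{proof}

\subsection{Variations are supported at finitely many real points}
From now on we write the elements of $I$ in new variables $Y=(Y_1,Y_2,Y_3)$.

\begin{lemma}\label{lem:support}
For every definable $a:\R^3\to\R$ there is $m$ with the following property. For each $x\in\Q^3$ there is a monic $\chi\in\R[T]$ of degree $m$, with all its roots in $[-1,1]$, such that
\[
D_{\chi(Y_i)G}\bigl(a(x)\bigr)=0\qquad(G\in I,\ i=1,2,3).
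\]
\end{lemma}

\begin{proof}
Write $a(x)=h(x,b)$ with $h$ $0$-definable and $b$ a tuple from $B$. Apply (F2) and introduce a variable for each subterm. The graph $\{y=h(x,b)\}$, with $b$ now variable, becomes a finite union of projections of sets $W$ of the following kind. The variables are $z=(x,b,y,\ldots)$, and they range over a product $X$ of copies of $[-1,1]$ and of $\R$. Let $\cR$ be the $\Q$-algebra generated by the variables, their exponentials, and the functions in $\cH$ and the $\partial^\nu F$ evaluated at tuples of bounded variables. Then $W\subseteq X$ is given by sign conditions on a finite set $\Phi\subseteq\cR$. We include in $\Phi$ the function $1-z_l^2$ for each bounded variable $z_l$.

We claim that there is a finite $\Sigma\subseteq\cR$ such that, at every $z\in W$,
\begin{equation}\label{eq:span}
dy\in\operatorname{span}\bigl(\{dx_i\}\cup\{db_l\}\cup\{d\sigma:\sigma\in\Sigma,\ \sigma(z)=0\}\bigr).
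\end{equation}
The ring of analytic functions on a compact cube is Noetherian \cite{Frisch}, and $\cR$ lies in a finitely generated algebra over such a ring. The zero sets in $X$ of subsets of $\cR$ are therefore the closed sets of a Noetherian topology. By Noetherian induction, it suffices to obtain \eqref{eq:span} at the points of $W$ in a nonempty open part of each irreducible closed set $Z$.

Let $\fa\subseteq\cR$ be the prime ideal of $Z$, and note that $\cR$ is closed under differentiation. Choose $\sigma_1,\ldots,\sigma_r\in\fa$ having an $r\times r$ Jacobian minor $\Delta\notin\fa$, with $r$ maximal. Let $V$ be the analytic manifold $\{\sigma_1=\cdots=\sigma_r=0,\ \Delta\neq0\}$, taken in a neighbourhood of $X$. Bordering $\Delta$ by one further function and one further variable defines vector fields that span the tangent spaces of $V$. By maximality of $r$, they map $\fa$ into $\fa$. Hence each element of $\fa$ vanishes on $V$ near every point of $Z\cap V$.

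Remove from $Z$ the zeros of $\Delta$ and of the elements of $\Phi\setminus\fa$. Remove also the zeros of a Jacobian minor of $(\sigma_1,\ldots,\sigma_r,x,b)$ that is of maximal size among those not in $\fa$. Near a remaining point $z\in W$, the signs of $\Phi$ are constant on $V$, so that $V\subseteq W$ there. Moreover, the map $(x,b)$ has constant rank on $V$ near $z$. Since $y$ is constant on its fibres, \eqref{eq:span} holds with $\sigma_1,\ldots,\sigma_r$. This proves the claim.

Now let $x\in\Q^3$, and choose $W$ and $z\in W$ above $(x,b,a(x))$. Apply $D_G$ to an equation $\sigma(z)=0$ with $\sigma\in\Sigma$. By \eqref{eq:chain}, $d\sigma(D_Gz)$ is a linear combination of values $\partial^\nu G(r)$. Here $r$ is a triple of bounded coordinates of $z$, and $|\nu|<\mu$ for some $\mu$ depending only on $\Sigma$. These values vanish if $G$ is a multiple of $\prod_l(Y_i-z_l)^\mu$, the product being over the bounded coordinates. Since $D_Gx=0$ and $D_Gb=0$, \eqref{eq:span} then gives $D_G(a(x))=0$. The degree of $\prod_l(T-z_l)^\mu$ is bounded independently of $x$, and multiplying by a power of $T$ makes it constant.
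\end{proof}

\begin{definition}
A monic $P\in\R[[x]][T]$ is \emph{hyperbolic} if the following holds for all positive integers $e_1,e_2,e_3$. For every $q\in\Q^3$ outside a proper algebraic subset, which may depend on the $e_i$, the polynomial $P(q_1t^{e_1},q_2t^{e_2},q_3t^{e_3};T)$ splits over the field of real Puiseux series in $t$.
\end{definition}

Products and monic factors of hyperbolic polynomials are hyperbolic, as are their translates by elements of $\R[[x]]$.

Let $K$ be the field of fractions of $A_0$, and put $A:=K\cap\R[[x]]$. By Lemma~\ref{lem:closed}, each $D_G$ preserves $A$. We embed $\R[[x]]$ in $\Lambda:=\R[[s,u,v]]$ by
\begin{equation}\label{eq:chart}
x_1=s^4,\qquad x_2=s^6(1+u),\qquad x_3=s^7(1+v).
\end{equation}
Let $\Omega$ be an algebraic closure of the field of fractions of $\Lambda$, and put $I_\Omega:=\Omega\otimes_\R I\subseteq\Omega[Y]$. For $\alpha\in A$, let $L_\alpha:I_\Omega\to\Omega$ be the $\Omega$-linear form with
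\[
L_\alpha(G)=D_G\alpha\qquad(G\in I).
\]
Then $L_{\alpha+\beta}=L_\alpha+L_\beta$ and $L_{\alpha\beta}=\alpha L_\beta+\beta L_\alpha$. The linear forms on $I_\Omega$ are a module over $\Omega[Y]$, with $(Q\cdot L)(G):=L(QG)$.

\begin{proposition}\label{prop:hyperbolic}
For every $\alpha\in A$ there is a hyperbolic $P\in A[T]$ such that $P(Y_i)\cdot L_\alpha=0$ for $i=1,2,3$.
\end{proposition}

\begin{proof}
By the quotient rule, and by taking products of polynomials, it suffices to treat one index $i$ and one series $\alpha\in A_0$, represented by $a$. Put $L_k:=Y_i^k\cdot L_\alpha$, and consider the matrix $(L_k(G))$ with $0\leq k\leq m$ and $G\in I$. By Lemmas~\ref{lem:closed} and~\ref{lem:support}, each of its minors of size $m+1$ is represented by a function that vanishes on $\Q^3$. Hence $L_0,\ldots,L_m$ are linearly dependent over $K$. Let $P\in K[T]$ be monic of least degree $d$ with $P(Y_i)\cdot L_\alpha=0$. We may assume $d>0$. Choose $\Gamma_1,\ldots,\Gamma_d\in I$ with
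\[
\Delta:=\det\bigl(L_k(\Gamma_l)\bigr)_{0\leq k<d,\,1\leq l\leq d}\neq0 .
\]

We first show that $P\in A[T]$, by the argument of Fatou's lemma on rational series. Evaluation at the $\Gamma_l$ embeds the $\R[[x]]$-module generated by all the $L_k$, $k\geq0$, into $\R[[x]]^d$. This module is therefore finitely generated, and it is stable under $Y_i$. So some monic polynomial in $Y_i$ over $\R[[x]]$ annihilates $L_\alpha$. It is a multiple of $P$, and $\R[[x]]$ is integrally closed. Hence the coefficients of $P$ lie in $K\cap\R[[x]]=A$.

Next let $\eta$ be a rational arc with $\Delta\circ\eta\neq0$. For given exponents, this excludes only the $q$ in a proper algebraic subset. In a nonprincipal ultrapower of $\R$ over the natural numbers, let $\tau$ be the class of the sequence $(1/n)$. The elements bounded by a power of $\tau^{-1}$ form a convex subring. Its residue field $R$ is real closed, and its maximal ideal consists of the elements smaller than every power of $\tau$. By countable saturation, each series in $\R[[t]]$ has an asymptotic sum at $t=\tau$, unique modulo this ideal. This embeds $\R((t))$ in $R$, with $t>0$. It sends $(D_G\alpha)\circ\eta$ to the residue of $a_G(\eta(\tau))$.

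Apply Lemma~\ref{lem:support} at the points $\eta(1/n)$, and pass to $R$. We obtain a monic $\chi\in R[T]$, split over $R$, such that $\chi(Y_i)$ annihilates the form $G\mapsto L_\alpha(G)\circ\eta$. Since $\Delta\circ\eta\neq0$, the minimal polynomial of $Y_i$ on this form is $P\circ\eta$. Thus $P\circ\eta$ divides $\chi$. It therefore splits over the real closure of $\R((t))$ in $R$, which is the field of real Puiseux series.
\end{proof}

\subsection{Roots of hyperbolic polynomials near the curve}
Let $\tilde\Lambda$ be the integral closure of $\Lambda$ in $\Omega$. The element $s$ lies in every maximal ideal of $\tilde\Lambda$.

\begin{lemma}\label{lem:split}
Let $P$ be hyperbolic and $i\in\{1,2,3\}$. Then $P=P_iP_i^*$ with monic $P_i,P_i^*\in\Lambda[T]$ such that all roots of $P_i$, and no roots of $P_i^*$, lie in $x_i+s^8\tilde\Lambda$. The resultant of $P_i$ and $P_i^*$ is a unit of $\Lambda[1/s]$.
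\end{lemma}

\begin{proof}
We begin with a version of the multiplicity lemma of \cite{AKLM}. Suppose that $Q=T^d+c_1T^{d-1}+\cdots+c_d$ is hyperbolic and that all $c_k(0)=0$. We claim that $c_k$ has order at least $k$. The sum of the squares of the roots is a series without constant term. It is nonnegative along the ray $qt$ for a dense set of $q\in\R^3$, so its linear part vanishes. Along these rays the roots are real, and each of them therefore has order at least $1$ in $t$. Hence $c_k(qt)$ has order at least $k$, and the claim follows.

After translating $T$ by $x_i$, we have to separate the roots of $P$ that lie in $s^8\tilde\Lambda$ from the others. The embedding \eqref{eq:chart} factors through the power series rings in the successive coordinates
\[
(x_1,x_2,x_3),\qquad
\Bigl(x_1,\frac{x_2}{x_1},\frac{x_3}{x_1}\Bigr),\qquad
\Bigl(\frac{x_1^2}{x_2},\frac{x_2}{x_1},\frac{x_3}{x_2}\Bigr),\qquad
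\Bigl(\frac{x_1^2}{x_3},\frac{x_2^2}{x_1x_3},\frac{x_3}{x_2}\Bigr).
\]
In $\Lambda$ these are units times powers of $s$, with exponents $(4,6,7)$, $(4,2,3)$, $(2,2,1)$ and $(1,1,1)$. Each step is a chart of the blow-up of the origin. The exceptional coordinates are $\epsilon_1=x_1$, $\epsilon_2=x_2/x_1$ and $\epsilon_3=x_3/x_2$. These substitutions preserve hyperbolicity, because they send rational arcs to rational arcs by a dominant map on the coefficients.

By Hensel's lemma, $P=QQ^*$ with monic factors, where $Q(0;T)=T^d$ and the constant term of $Q^*$ is a unit. The roots of $Q^*$ are units of $\tilde\Lambda$. By the claim, $\epsilon_1^{-d}Q(\epsilon_1T)$ has coefficients in the second ring, and it is hyperbolic. Split it in the same way, and continue with $\epsilon_2$ and $\epsilon_3$. After the splitting in the fourth ring, the claim shows that the roots of the remaining factor $Q$ lie in $s\tilde\Lambda$.

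Undoing the rescalings gives a factor $P_i$ whose roots lie in $\epsilon_1\epsilon_2\epsilon_3s\tilde\Lambda=s^8\tilde\Lambda$. Every root of the complementary factor is $s^k$ times a unit of $\tilde\Lambda$, with $k\in\{0,4,6,7\}$. The difference between such a root and a root of $P_i$ is again $s^k$ times a unit. Since $\Lambda$ is integrally closed, the resultant is a power of $s$ times a unit of $\Lambda$.
\end{proof}

Call a point $\varphi\in\Omega^3$ \emph{close} if $\varphi_i\in x_i+s^8\tilde\Lambda$ for $i=1,2,3$. For a close point, \eqref{eq:chart} gives
\begin{equation}\label{eq:close}
f_1(\varphi)\in s^{12}\bigl(2u+u^2+s\tilde\Lambda\bigr),\qquad
f_2(\varphi)\in s^{14}\bigl(2v+v^2-u+s\tilde\Lambda\bigr).
\end{equation}
In particular $f_1(\varphi)\neq0$, since $s\tilde\Lambda\cap\Lambda=s\Lambda$.

\subsection{Derivations that leave the ideal}
We first enlarge $A$. Call a subring $S$ of $\Lambda[1/s]$ \emph{stable} if it has the following properties.
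\begin{enumerate}
\item[(S1)] If $\xi\in S$ is a unit of $\Lambda[1/s]$, then $\xi^{-1}\in S$.
\item[(S2)] If $U,U^*\in\Lambda[1/s][T]$ are monic, their resultant is a unit, and $UU^*\in S[T]$, then $U,U^*\in S[T]$.
\item[(S3)] If $N_1,N_2\in S$ are nonzero and have no common prime factor in $\Lambda[1/s]$, and $\xi\in\Omega$ satisfies $N_1\xi,N_2\xi\in S$, then $\xi\in S$.
\end{enumerate}
The ring $\Lambda[1/s]$ is stable by unique factorization. So is its subring of elements algebraic over $K$. Let $\bar A$ be the smallest stable ring containing $A$; it is algebraic over $K$.

\begin{lemma}\label{lem:extend}
Every derivation $\delta:A\to\bar A$ extends to a derivation $\bar A\to\bar A$.
\end{lemma}

\begin{proof}
Since $\bar A$ is algebraic over $K$, there is a unique extension $\delta:\bar A\to\Omega$. It suffices to show that the ring $\{\xi\in\bar A:\delta\xi\in\bar A\}$ is stable. For (S1), use $\delta(\xi^{-1})=-\xi^{-2}\delta\xi$. For (S2), the identity $\delta(UU^*)=(\delta U)U^*+U\,\delta U^*$ is a linear system over $\bar A$ for the coefficients of $\delta U$ and $\delta U^*$. Up to sign its determinant is the resultant, which is invertible in $\bar A$. For (S3), we have $N_j\,\delta\xi=\delta(N_j\xi)-\xi\,\delta N_j\in\bar A$ for $j=1,2$, and hence $\delta\xi\in\bar A$.
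\end{proof}

\begin{proposition}\label{prop:derivation}
For every $Q\in A[T]$ there is a derivation $\delta_Q:\bar A\to\bar A$ such that
\[
\delta_Qx_i=0,\qquad \delta_Q\hat F_j=\bigl((4T\partial_T)^jQ\bigr)(x_1)\qquad(1\leq i\leq3,\ j\geq0).
\]
Moreover, $\delta_Q\alpha=0$ whenever $\alpha\in A$ and $Q(Y_1)\cdot L_\alpha=0$.
\end{proposition}

\begin{proof}
Let $L$ be a linear form on $I_\Omega$ that is annihilated by an ideal of finite codimension in $\Omega[Y]$. By the Chinese remainder theorem, $L$ is uniquely a finite sum $\sum_\varphi L^\varphi$, where $L^\varphi$ is annihilated by a power of the maximal ideal $\fm_\varphi$ of $\varphi\in\Omega^3$. If $\varphi$ is close, then $f_1(\varphi)\neq0$, so that $I_\Omega/\fm_\varphi^kI_\Omega=\Omega[Y]/\fm_\varphi^k$ for all $k$. In that case $L^\varphi$ extends uniquely to a form on $\Omega[Y]$ that vanishes on a power of $\fm_\varphi$. Let $L^\natural$ be the sum of these extensions over the close points. The map $L\mapsto L^\natural$ is $\Omega[Y]$-linear.

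By Proposition~\ref{prop:hyperbolic}, this applies to $L_\alpha$ for each $\alpha\in A$. Hence
\[
\delta_Q\alpha:=L_\alpha^\natural\bigl(Q(Y_1)\bigr)
\]
defines a derivation $A\to\Omega$, which vanishes at $\alpha$ if $Q(Y_1)\cdot L_\alpha=0$. By \eqref{eq:DF}, $L_{x_i}=0$ and $L_{\hat F_j}(G)=(E^jG)(x)$, where $E$ acts on the variables $Y$. The latter form is supported at the close point $x$, and its extension is given by the same expression. This proves the displayed formulas.

By Lemma~\ref{lem:extend}, it remains to show that $\delta_Q\alpha\in\bar A$. Take $P$ from Proposition~\ref{prop:hyperbolic}, with the factorizations $P=P_iP_i^*$ of Lemma~\ref{lem:split}. If some $P_i=1$, then $L_\alpha^\natural=0$; so assume otherwise. By (S1) and (S2), the factors lie in $\bar A[T]$ and generate the unit ideal there. Choose $\iota_i\in\bar A[T]$ congruent to $1$ modulo $P_i$ and to $0$ modulo $P_i^*$, and put $\iota:=\prod_i\iota_i(Y_i)$. Modulo the $P(Y_i)$, this is the idempotent of the close points. Thus $L_\alpha^\natural$ vanishes on the ideal $J:=(P_1(Y_1),P_2(Y_2),P_3(Y_3))$, and
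\[
L_\alpha^\natural(G)=L_\alpha(\iota G)\qquad(G\in I_\Omega).
\]

The $\bar A$-module $\bar A[Y]/J$ is free, of rank $M$ say. Let $N_j\in\bar A$ be the determinant of multiplication by $f_j(Y)$ on it. By the Cayley--Hamilton theorem, $N_j\equiv f_j(Y)W_j\pmod J$ for some $W_j\in\bar A[Y]$. Since $L_\alpha(I)\subseteq A$, we obtain
\begin{equation}\label{eq:norm}
N_j\,\delta_Q\alpha=L_\alpha\bigl(\iota\,W_j\,Q(Y_1)\,f_j(Y)\bigr)\in\bar A\qquad(j=1,2).
\end{equation}
Now $N_j$ is a product of $M$ values of $f_j$ at close points. By \eqref{eq:close},
\[
s^{-12M}N_1\in(2u+u^2)^M+s\Lambda,\qquad s^{-14M}N_2\in(2v+v^2-u)^M+s\Lambda .
\]
A common prime factor of these two elements of $\Lambda$ would reduce modulo $s$ to a nonunit dividing both $(2u+u^2)^M$ and $(2v+v^2-u)^M$ in $\R[[u,v]]$. There is no such element. So $N_1$ and $N_2$ have no common prime factor in $\Lambda[1/s]$, and \eqref{eq:norm} and (S3) give $\delta_Q\alpha\in\bar A$.
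\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa:=\R((s))$, ordered by $s>0$, so that $\bar A\subseteq\Lambda[1/s]\subseteq\kappa[[u,v]]$. The elements $f_1$, $f_2$ and $\hat F_j$ lie in the ideal $(u,v)$. Given derivations $\delta_1,\ldots,\delta_m$ from Proposition~\ref{prop:derivation}, define
\[
\Theta:\bar A\to\kappa[[u,v,c_1,\ldots,c_m]],\qquad
\Theta(\xi):=\sum_\nu\frac{c^\nu}{\nu!}\,\delta_1^{\nu_1}\cdots\delta_m^{\nu_m}\xi .
\]
By Leibniz's rule $\Theta$ is a ring homomorphism, whether or not the $\delta_i$ commute. It is injective, since it is the identity modulo $c$, and it fixes $f_1$ and $f_2$.

For $m=1$, order $\kappa[[u,v,c]]$ by the sign of the coefficient of the least monomial. Monomials are compared first by the exponent of $v$, then of $u$, then of $c$. A series whose reduction modulo $(u,v)$ is nonzero has the sign of that reduction.

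\emph{Parts \textup{(1)} and \textup{(4)}.} Take $Q=1$. Then $\Theta(\hat F)=\hat F+c$, so $\Theta(\hat g)\equiv-c^2$ modulo $(u,v)$, and $\Theta(\hat g)<0$. If $p^2g$ is a sum of squares, then $\Theta(\hat p)^2\Theta(\hat g)\geq0$, and hence $\hat p=0$. An identity as in (4) would give, modulo $(u,v)$, a vanishing sum of squares in $\kappa[[c]]$ with the term $c^{2m}$. This is impossible.

\emph{Part \textup{(2)}.} By Proposition~\ref{prop:hyperbolic} there is a monic $Q\in A[T]$ such that $Q(Y_1)$ annihilates every $L_{\hat h_l}$. Using $\delta_Q$, we have $\Theta(\hat h_l)=\hat h_l$. This element of $\Lambda$ is nonnegative in our ordering. Indeed, for large $N$ its sign is that of its restriction to $u=s^N$, $v=s^{N^2}$, and this restriction is the expansion of $h_l$ along a real polynomial arc.

Let $j$ be the order of vanishing at $T=s^4$ of the reduction of $Q$ in $\kappa[T]$. Then $\delta_Q\hat F_j\notin(u,v)$, so $\Theta(\hat F_j)\notin(u,v)$, and $\Theta(\hat g_j)<0$. On the other hand, $\Theta$ is nonnegative on the Taylor series of all elements of the preordering. As before, $\hat p=0$.

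\emph{Part \textup{(3)}.} Take $\delta_i:=\delta_{T^i}$ for $1\leq i\leq m$, so that $\delta_i\hat F_j=(4i)^js^{4i}$. For $0\leq j<m$, the series $\Theta(\hat F_j)$ has no constant term; let $\ell_j$ be its linear part. By the Vandermonde determinant, $u,v,\ell_0,\ldots,\ell_{m-1}$ are independent linear forms over $\kappa$. Suppose that $\hat p\neq0$. Apply $\Theta$ to the given identity and take the homogeneous parts of lowest degree. Since $\kappa$ is real, no cancellation occurs among the squares. It follows that $\ell_0^2+\cdots+\ell_{m-1}^2$ is a sum of $m-1$ squares in $\kappa(u,v)(\ell_0,\ldots,\ell_{m-1})$. But by Cassels's theorem, the sum of the squares of $m$ indeterminates over a real field is not a sum of $m-1$ squares of rational functions \cite{Cassels}, \cite[Chapter~IX]{Lam}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (2) follows from parts (2) and (4) of the theorem, by (F3). For (1), choose affine functions $\lambda_1,\ldots,\lambda_n$ that form local coordinates centred at a point of $M$, and put $x_i:=\lambda_i/(1+\lambda_i^2)$. These are again local coordinates, and $(x_1,x_2,x_3)$ maps $M$ into the open cube. Let $h$ be the pullback of $g$, or of $F_0^2+\cdots+F_{m-1}^2$.

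Suppose that $p^2h=\sum_it_i^2$ with $p\neq0$. By (F3), the germ of $p$ is not flat. If $n>3$ and this germ vanishes on $\{x_n=0\}$, then so do the $t_i$, and we divide them all by $x_n$. After finitely many divisions we can restrict to $\{x_n=0\}$ and keep $p$ nonzero. Repeating this gives an identity in three variables, with the same number of squares and with $p$ not flat. Parts (1) and (3) of the theorem now apply. The same argument works for analytic functions definable in $\cS_F$.
\end{proof}

\section{Proofs of the positive results}\label{sec:positive}

Let $\cP$ be as in Theorem~\ref{thm:positive}. By (F3) we may identify a germ with its Taylor series. The ring $\cC_n(\cP)$ is local, and its positive units are squares. Division by the coordinates shows that they generate its maximal ideal $\fm$, and that $\fm^N$ consists of the germs of order at least $N$. Put $\cC:=\cC_2(\cP)$. The words \emph{prime}, \emph{coprime} and \emph{squarefree} will refer to $\R[[x_1,x_2]]$. For analytic germs, Theorem~\ref{thm:positive}(1) is due to Bochnak and Risler \cite{BR}.

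\begin{lemma}\label{lem:lift}
Let $a\in\cC$, and let $\alpha,\beta\in\R[[x_1,x_2]]$ be coprime nonunits. If $a=\alpha\beta$, then $a$ is a product of two nonunits of $\cC$. If $a=\alpha^2+\beta^2$, then $a$ is a sum of two squares in $\cC$.
\end{lemma}

\begin{proof}
The ideal $(\alpha,\beta)$ contains all series of some order $N$. Let $\alpha_0,\beta_0$ be the Taylor polynomials of degree $2N$. By Nakayama's lemma, $\fm^N\subseteq(\alpha_0,\beta_0)\cC$. Every element of $\fm^{2N+1}$ is therefore a quadratic form in $\alpha_0,\beta_0$ with coefficients in $\fm$. Thus $a=q(\alpha_0,\beta_0)$, where $q(X,X')$ is a quadratic form over $\cC$ congruent modulo $\fm$ to $XX'$, respectively to $X^2+X'^2$. In the first case the discriminant of $q$ is the square of a unit, so $q$ is a product of linear forms. In the second case we complete the square.
\end{proof}

\begin{lemma}\label{lem:factor}
Every nonzero nonunit $a\in\cC$ is a product of primes that belong to $\cC$.
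\end{lemma}

\begin{proof}
For squarefree $a$ this follows from Lemma~\ref{lem:lift}, by induction on the order. In general, by (F4) and induction, it suffices to find a squarefree element of $\cC$ that shares a prime factor with $a$.

For each prime $\pi$ dividing $a$, put $J_\pi:=\{b\in\cC:\pi\mid b\}$. This ideal contains an element not divisible by $\pi^2$, namely a suitable derivative of $a$. Let $J$ be maximal among these finitely many ideals, and let $d$ be the product of the primes $\pi\mid a$ with $J_\pi=J$. A real vector space is not a finite union of proper subspaces. Hence there is $b\in J$ such that $b':=b/d$ is coprime to $a$. Put $a':=a/d$.

We claim that $b+\lambda a=d(b'+\lambda a')$ is squarefree for all but finitely many real $\lambda$. A given prime divides $b'+\lambda a'$ for at most one $\lambda$, so the two factors are coprime for almost all $\lambda$. If $b'/a'$ is constant, then $a'$ and $b'$ are units, and we are done. Otherwise some $a'\partial_ib'-b'\partial_ia'$ is nonzero. Every prime whose square divides $b'+\lambda a'$ divides this series, and the claim follows.
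\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
(1) By Lemma~\ref{lem:factor} and (F4), a nonzero nonnegative germ is $h^2a$, with $h,a\in\cC$ and $a$ squarefree. The zeros of $h$ are nowhere dense by (F3), so $a\geq0$. If $a$ is a unit, it is a square. Otherwise let $\pi$ be a prime factor of $a$. The normalization of $\R[[x_1,x_2]]/(\pi)$ is $\R[[t]]$ or $\C[[t]]$.

In the first case there is a real formal arc along which $a$ vanishes and some $\partial_ia$ does not. Adding $\pm t^N$ to its $i$-th coordinate, for large $N$, and truncating gives a polynomial arc on which $a$ is negative. This is impossible. So each $\pi$ is, up to a unit, the product of two conjugate complex series. Hence $a=\pm(\alpha^2+\beta^2)$ with formal nonunits $\alpha,\beta$. The sign is positive because $a\geq0$, and $\alpha,\beta$ are coprime because $a$ is squarefree. Now apply Lemma~\ref{lem:lift}.

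(2) Let $a$ be the germ. By polynomial boundedness, $a\geq|x|^{2N}$ near $0$ for some $N$. Let $q$ be the Taylor polynomial of degree $2N+2$ of $a-|x|^{2N+2}$. Then $a-q\in|x|^{2N+2}+\fm^{2N+3}$. This is a quadratic form over $\cC_n(\cP)$ in the monomials of degree $N+1$, positive definite at $0$, and hence a sum of squares. The polynomial $q$ is nonnegative on a ball $\{r^2-|x|^2\geq0\}$. By the Krivine--Stengle Positivstellensatz \cite[\S4.4]{BCR}, it lies in the preordering of $\R(x)$ generated by $r^2-|x|^2$, which is a square in $\cC_n(\cP)$.
\end{proof}

\section{Concluding remarks}

O-minimality guarantees definable certificates of each finite order of differentiability, but it does not guarantee smooth or analytic ones. Our example depends on a random choice, and it would be of interest to have one with explicit coefficients. We do not know which polynomially bounded structures satisfy Artin's theorem for smooth germs. The semialgebraic structure and $\Ran$ do, whereas $\cP_F$, which lies between them, does not. Our method does not decide the problem for quasianalytic Denjoy--Carleman rings, or for the structures that they generate.

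\end{document}
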